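\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{{\mathbf R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\noin}{\noindent}
\newcommand{\QED}{{\hfill QED}\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Li}{Li}

\begin{document}

\title[Isodiametric variance bounds under convexity]
{Isodiametric variance bounds for convex bodies and log-concave measures}
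\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lim and McCann showed that a probability measure on $\R^n$ whose support has
unit diameter has variance at most $n/(2n+2)$. This bound tends to $1/2$, and
is attained only by measures with $n+1$ atoms. We determine, to within one
percent, how far the dimension-free constant $1/2$ can be lowered for
log-concave measures, and for uniform measures on convex bodies. It can be
replaced by $0.307$, but by no number smaller than $3/\pi^2=0.3039\ldots$.

The lower bound comes from a regular simplex truncated along a surface defined
by the dilogarithm. For every $n\ge 223$, this body has larger variance than
the ball of the same diameter. The upper bound comes from optimal transport.
It implies that two independent random points of a convex body lie on average
less than $0.7836$ diameters apart, while the truncated simplices show that
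$0.7796$ fails in high dimensions. We also identify the best dimension-free
variance constant with the value of an antithetic coupling problem, which we
solve exactly for log-concave measures with independent components.
\end{abstract}
\maketitle

\noin\emph{MSC2020 Classification 52A40, 60E15, 49Q22, 52A23, 60D05}

\section{Introduction}

The subject of this article is the effect of convexity on geometrical bounds
for the variance. For a Borel probability measure $\mu$ on $\R^n$ with finite
second moments, write
\[
\bar x(\mu):=\int x\,d\mu(x)\qquad\text{and}\qquad
\Var(\mu):=\int |x-\bar x(\mu)|^2d\mu(x).
\]
If the support of $\mu$ has diameter $d>0$, Lim and McCann \cite{LM} proved
\begin{equation}\label{LM}
\Var(\mu)\le \frac{n}{2n+2}\,d^2,
\end{equation}
with equality exactly when $\mu$ is uniform on the vertices of a regular
$n$-simplex. Their bound extends Popoviciu's inequality \cite{Popoviciu} from
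the line, and is equivalent to Jung's theorem \cite{Jung}; a version for finite
point sets goes back to Witsenhausen \cite{Witsenhausen}. In particular, the
best constant valid in all dimensions is $1/2$.

The extremal measures in \eqref{LM} are atomic. We ask how much the bound
improves when the mass has to be spread out. The basic case is the uniform
measure on a convex body $K$, i.e.\ a compact convex set with non-empty
interior; we denote its variance by $\Var(K)$. More generally, $\mu$ is called
{\em log-concave} if it has a density $e^{-W}$ on some affine subspace, with
$W$ convex and allowed to take the value $+\infty$.

There is an obvious candidate for the best body. If $K=-K\subset\R^n$ has
diameter $d$, then its radial function $r$ is at most $d/2$, so polar
coordinates give
\begin{equation}\label{ball}
\Var(K)=\frac{n}{n+2}\,\frac{\int r^{n+2}}{\int r^n}
\le\frac14\cdot\frac n{n+2}\,d^2,
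\end{equation}
with equality for the ball. The solid regular simplex is no competitor, since
its variance is of order $d^2/n$. One might therefore expect convexity to lower
the constant from $1/2$ to $1/4$. It does not: cutting the corners off the
simplex in the right way shrinks its diameter drastically, while hardly
changing its variance.

\begin{definition}[Truncated simplices]\label{D:body}
Let $\Li_2(u):=\sum_{k\ge1}u^k/k^2$ and $N:=n+1$. Define
\[
K_n:=\Big\{x\in[0,\infty)^{N}\ \Big|\ \frac1N\sum_{i=1}^N x_i=1,\quad
\frac1N\sum_{i=1}^N\big(x_i^2+2\Li_2(e^{-x_i})\big)\le\frac{\pi^2}3\Big\}.
\]
We identify the hyperplane containing $K_n$ isometrically with $\R^n$.
\end{definition}

Our main result says that these sets beat the ball, and that in the
high-dimensional limit no log-concave measure beats them by as much as one
percent.

\begin{theorem}[Isodiametric variance bounds under convexity]\label{T:main}\ \\
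(a) For each $n\ge1$, the set $K_n$ is a convex body in $\R^n$, and
\begin{equation}\label{lower}
\Var(K_n)\ge\frac3{\pi^2}\cdot\frac n{n+2}\Big(1-\sqrt{7/n}\Big)\diam(K_n)^2 .
\end{equation}
(b) For each $n\ge1$, every log-concave probability measure $\mu$ on $\R^n$
whose support has diameter at most $d$ satisfies
\begin{equation}\label{upper}
\Var(\mu)\le 0.307\,d^2 .
\end{equation}
\end{theorem}

Here $3/\pi^2=0.303963\ldots$, so that $0.307<1.01\cdot 3/\pi^2$. For
log-concave measures, \eqref{upper} improves on \eqref{LM} as soon as $n\ge2$.
We record two consequences.

\begin{remark}[Symmetry breaking]
The coefficient in \eqref{lower} exceeds the one in \eqref{ball} when
$n>7(1-\pi^2/12)^{-2}=222.09\ldots$. Thus for every $n\ge223$, the body $K_n$
has larger variance than the ball, and than every other centrally symmetric
convex body, of the same diameter. We do not claim that $223$ is the first
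dimension in which the ball is beaten.
\end{remark}

Define the mean distance and, as in \cite{LM}, the recentered $p$-th moment by
\[
M(\mu):=\iint|x-y|\,d\mu(x)d\mu(y),\qquad
\Var_p(\mu):=\inf_{z\in\R^n}\int|x-z|^pd\mu(x).
\]

\begin{corollary}[Mean distances and recentered moments]\label{C:moments}
Let $1\le p\le2$. Every log-concave probability measure $\mu$ on $\R^n$ whose
support has diameter at most one satisfies
\[
M(\mu)\le\sqrt{0.614}<0.7836\qquad\text{and}\qquad \Var_p(\mu)\le0.307^{p/2}.
\]
If $\mu_n$ is the uniform measure on $K_n$ rescaled to unit diameter, then
\[
\liminf_{n\to\infty}M(\mu_n)\ge\frac{\sqrt6}\pi>0.7796\qquad\text{and}\qquad
\liminf_{n\to\infty}\Var_p(\mu_n)\ge\Big(\frac3{\pi^2}\Big)^{p/2}.
\]
\end{corollary}

A ball of unit diameter has mean distance less than $1/\sqrt2$, by
\eqref{ball}. So in high dimensions the ball does not maximize the mean
distance either.

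\subsection{Antithetic couplings determine the best constant}\ \\

A bound on the diameter is a non-convex constraint on $\mu$. Both parts of
Theorem \ref{T:main} come from replacing the diameter by the value of a linear
program.

\begin{definition}[Mean-square diameter]
For a probability measure $\mu$ with finite second moments, let
\begin{equation}\label{d2}
d_2(\mu):=\sup\big(\E|X-X'|^2\big)^{1/2},
\end{equation}
where the supremum is over all pairs of random vectors $X,X'$, each of law
$\mu$.
\end{definition}

Clearly $d_2(\mu)\le\diam(\spt\mu)$. A pair which is optimal in \eqref{d2}
minimizes the variance of $(X+X')/2$, so it is an optimal {\em antithetic}
pair in the sense of Hammersley and Morton \cite{HM}. We shall prove
\eqref{upper} in the stronger form
\begin{equation}\label{upper2}
\Var(\mu)\le0.307\,d_2(\mu)^2\qquad\text{for every log-concave }\mu,
\end{equation}
where the support may now be unbounded. The next theorem shows that this
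relaxation loses nothing in high dimensions.

\begin{theorem}[The relaxation is asymptotically exact]\label{T:duality}
Let $c_n$ be the supremum of $\Var(K)/\diam(K)^2$ over convex bodies
$K\subset\R^n$. Let $c_*$ be the supremum of $\Var(\mu)/d_2(\mu)^2$ over
log-concave probability measures in all dimensions, Dirac masses excepted.
Then $c_n$ is non-decreasing and converges to $c_*$.
\end{theorem}

Thus $c_*$ is the best dimension-free constant in \eqref{upper}, both for
convex bodies and for log-concave measures, and
$3/\pi^2\le c_*\le0.307$. The number $3/\pi^2$ has the following origin.

\begin{theorem}[Sharp bound for independent components]\label{T:product}
If $\mu$ is an affine image of a product of log-concave probability measures
on the line, then
\[
\Var(\mu)\le\frac3{\pi^2}\,d_2(\mu)^2.
\]
Equality holds for the exponential distribution.
\end{theorem}

We conjecture that $c_*=3/\pi^2$, but have not closed the remaining gap.

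\subsection{Earlier work}\ \\

Burgstaller and Pillichshammer \cite{BP} bounded the mean distance in a convex
body by a multiple of its diameter. Their constant tends to $1$ as
$n\to\infty$, as does the constant $\sqrt{n/(n+1)}$ implied by \eqref{LM}.
Bonnet, Gusakova, Th\"ale and Zaporozhets \cite{BGTZ} improved the bound of
\cite{BP} for $n=2,3,4$, and remarked that it appears far from optimal.
Corollary \ref{C:moments} locates the best dimension-free constant in an
interval of length $0.004$. We are not aware of an earlier dimension-free
constant below $1$ for this problem, nor of an earlier convex body shown to
beat the ball.

Several of our tools are borrowed. The optimal antithetic pair of exponential
variables, with correlation $1-\pi^2/6$, is classical \cite{Moran}; the body
$K_n$ is built from the solution of the dual linear program. The passage from
measures to bodies in Theorem \ref{T:duality} is a form of Gibbs conditioning,
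cf.\ Csisz\'ar \cite{Csiszar}. The upper bound starts from the twice
differentiated Monge--Amp\`ere equation, used by Caffarelli
\cite{Caffarelli00} and, in integrated form, by Kolesnikov \cite{Kolesnikov}.
The idea of comparing the resulting terms through the full symmetry of the
third derivatives comes from the proof of the sharp thin-shell inequality
presented by Chen and Klartag \cite{CK}, where it is applied to moment
measures. Hermite expansions of the Brenier map from a Gaussian to a
log-concave measure also appear in \cite{Score}, in connection with entropy.
Finally, Lemma \ref{L:CR} is a matrix-weighted variant of the Cram\'er--Rao
inequality.

\subsection{Plan of the paper}\ \\

Section \ref{S:body} studies the bodies $K_n$ and proves Theorem
\ref{T:main}(a). Section \ref{S:upper} proves \eqref{upper2}, hence Theorem
\ref{T:main}(b), and deduces Corollary \ref{C:moments}. Section
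\ref{S:duality} proves Theorem \ref{T:duality} and ends with the proof of
Theorem \ref{T:product}.

\section{Truncated simplices of large variance}\label{S:body}

The diameter of $K_n$ is controlled one coordinate at a time by the function
\[
f(s):=s^2+2\Li_2(e^{-s})-\frac{\pi^2}6,\qquad s\ge0 .
\]

\begin{lemma}[A dual potential for the exponential law]\label{L:dilog}
The function $f$ is continuous and strictly convex on $[0,\infty)$. It
satisfies
\begin{equation}\label{dual}
f(s)+f(t)\ge(s-t)^2\quad\text{for all } s,t\ge0,\qquad
\int_0^\infty f(s)e^{-s}ds=\frac{\pi^2}6 .
\end{equation}
\end{lemma}

\noin{\bf Proof.} The function $g(s):=\Li_2(e^{-s})=\sum_ke^{-ks}/k^2$ is
continuous and convex, with $g(0)=\pi^2/6$ and $g'(s)=\log(1-e^{-s})$. This
gives the first claim. The inequality in \eqref{dual} is equivalent to
\[
g(s)+g(t)+st\ge\pi^2/6 .
\]
For fixed $s>0$, the left side is convex in $t$, and is minimized where
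$e^{-s}+e^{-t}=1$, that is, at $t=t(s):=-g'(s)$. The minimum value has
derivative $g'(s)+t(s)=0$ with respect to $s$. It therefore equals its limit
as $s\to\infty$, which is $g(0)=\pi^2/6$. (This is Euler's reflection formula.)
The case $s=0$ follows by continuity. Finally,
\[
\int_0^\infty g(s)e^{-s}ds=\sum_{k\ge1}\frac1{k^2(k+1)}=\frac{\pi^2}6-1,
\]
which yields the integral in \eqref{dual}. \QED

Let $N=n+1$ and $\Delta:=\{x\in[0,\infty)^N\mid\sum x_i=N\}$, and set
$F(x):=\sum f(x_i)$. Then
\[
K_n=\{x\in\Delta\mid F(x)\le N\pi^2/6\}.
\]
We use a standard representation of the uniform measure on $\Delta$. If
$\xi=(\xi_1,\dots,\xi_N)$ has independent standard exponential coordinates and
$R:=\frac1N\sum\xi_i$, then $X:=\xi/R$ is uniform on $\Delta$ and independent
of $R$.

\begin{lemma}[Truncation retains a fixed share of the volume]\label{L:volume}
We have $\PP[X\in K_n]\ge1/e$.
\end{lemma}

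\noin{\bf Proof.} Since $\E R=1$, Jensen's inequality in the variable $R$ gives
$\E F(X)\le\E F(RX)=N\pi^2/6$. It remains to show
$\PP[F(X)\le\E F(X)]\ge1/e$. This is a known variant of Gr\"unbaum's
inequality, whose short proof we recall. Let $P(t):=\PP[F(X)\le t]$. As $F$ is
convex, $\log P$ is concave by the Brunn--Minkowski inequality. As $F$ is
strictly convex, its level sets are null, so $P(F(X))$ is uniform on $[0,1]$.
Hence $\log P(\E F(X))\ge\E\log P(F(X))=-1$. \QED

\noin{\bf Proof of Theorem \ref{T:main}(a).} By the two lemmas, $K_n$ is
compact and convex, with positive $n$-dimensional volume. For $x,y\in K_n$,
summing \eqref{dual} over the coordinates gives $|x-y|^2\le F(x)+F(y)$. Thus
\begin{equation}\label{diamK}
\diam(K_n)^2\le N\pi^2/3 .
\end{equation}

Since $K_n$ is invariant under permutations of the coordinates, its barycenter
is $\one=(1,\dots,1)$. So $\Var(K_n)=\E[Y\mid X\in K_n]$, where
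$Y:=|X-\one|^2=|X|^2-N$. We have $\E|X|^k=\E|\xi|^k/\E R^k$, together with
\begin{align*}
\E|\xi|^2&=2N,& \E R^2&=(N+1)/N,\\
\E|\xi|^4&=4N(N+5),& \E R^4&=(N+1)(N+2)(N+3)/N^3 .
\end{align*}
It follows that
\begin{equation}\label{Ymoments}
\E Y=\frac{Nn}{n+2},\qquad
\frac{\Var Y}{(\E Y)^2}=\frac{4N^2}{(N-1)(N+2)(N+3)}\le\frac4n .
\end{equation}
Let $q:=\PP[X\in K_n]\ge1/e$. Applying the Cauchy--Schwarz inequality to the
covariance of $Y$ with the indicator of this event,
\[
\big|\E[Y\mid X\in K_n]-\E Y\big|\le\sqrt{\frac{1-q}q\Var Y}
\le\sqrt{\frac{4(e-1)}n}\ \E Y .
\]
As $4(e-1)<7$, we obtain $\Var(K_n)\ge\frac{Nn}{n+2}(1-\sqrt{7/n})$. With
\eqref{diamK}, this proves \eqref{lower} for $n\ge7$. For smaller $n$ there is
nothing to prove. \QED

\section{Variance bounds by optimal transport}\label{S:upper}

This section proves \eqref{upper2}. The strategy is to write $\mu$ as the image
of the standard Gaussian measure $\gamma$ under the gradient of a convex
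function $\Phi$, and to test \eqref{d2} with the pair
$\nabla\Phi(x),\nabla\Phi(-x)$. We must then show that the odd part of
$\nabla\Phi$ carries most of the variance. Proposition \ref{P:MA} uses
log-concavity to bound the third derivatives of $\Phi$, plus a term resembling
a Fisher information, by the second derivatives. Lemma \ref{L:CR} bounds that
extra term from below. Expanding in Hermite polynomials then reduces
\eqref{upper2} to a quadratic inequality in one variable.

Call $\mu$ {\em regular} if it has a density $e^{-W}$ on $\R^n$, with $W$
smooth and $c^{-1}I\le\nabla^2W\le cI$ for some $c\ge1$. We need the following
facts.

\begin{theorem}[Brenier, McCann, Caffarelli]\label{T:Brenier}
If $\mu$ is regular, there is a convex $\Phi\in C^\infty(\R^n)$ whose gradient
pushes $\gamma$ forward to $\mu$, and
$c^{-1/2}I\le\nabla^2\Phi\le c^{1/2}I$.
\end{theorem}

Existence is proved in \cite{Brenier,McCann}. The Hessian bounds are
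Caffarelli's contraction theorem \cite{Caffarelli00}, applied to the map and to
its inverse, and smoothness follows from his regularity theory
\cite{Caffarelli92}. See \cite[Sections 3 and 6]{Kolesnikov} for both points in
this setting.

Fix a regular $\mu$. In the next two statements and in the proof of
\eqref{upper2}, $\E$ denotes integration against $\gamma$. The norm $|\cdot|$
of a matrix or tensor is the square root of the sum of its squared entries.
Set
\[
H:=\nabla^2\Phi,\qquad T:=\nabla^3\Phi,\qquad A:=\E H,
\]
write $H^{ab}$ for the entries of $H^{-1}$, and define the non-negative function
\[
J:=\sum_{a,b}A_{ab}\tr\big(\partial_aH\,H^{-1}\,\partial_bH\big).
\]

\begin{proposition}[A weighted third derivative estimate]\label{P:MA}
For regular $\mu$,
\begin{equation}\label{MAbound}
2.91\,\E|T|^2+1.38\,\E J\le\E|H|^2+0.69\,|A|^2 .
\end{equation}
\end{proposition}

\noin{\bf Proof.} The change of variables formula reads
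\begin{equation}\label{MA}
\log\det H=W(\nabla\Phi)-\tfrac12|x|^2+{\rm const}.
\end{equation}
Differentiating once gives
\[
\sum_a\partial_aH^{ab}=-\sum_aH^{ab}\partial_a\log\det H
=-(\partial_bW)(\nabla\Phi)+\sum_aH^{ab}x_a .
\]
Consequently the operator
\[
Lu:=\sum_{a,b}H^{ab}\partial_{ab}u-\sum_b(\partial_bW)(\nabla\Phi)\,\partial_bu
=\sum_{a,b}(\partial_a-x_a)(H^{ab}\partial_bu)
\]
satisfies $\E[vLu]=-\E\sum H^{ab}\partial_av\,\partial_bu$ for smooth $u$ and
smooth compactly supported $v$. Differentiating \eqref{MA} twice, and letting
$L$ act entrywise, we find
\begin{equation}\label{LH}
LH=Q+H\,(\nabla^2W)(\nabla\Phi)\,H-I\ \ge\ Q-I,
\end{equation}
where $Q_{ab}:=\tr(H^{-1}\partial_aH\,H^{-1}\partial_bH)$. The inequality uses
the convexity of $W$.

Put $\epsilon:=0.3$ and $G:=H+\epsilon A$, so that
$\partial_aG=\partial_aH$. Let $0\le\eta\le1$ be a smooth compactly supported
function which equals one on the centered ball of radius $r$ and has
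$|\nabla\eta|\le1/r$. Take the trace of \eqref{LH} against $\eta^2G^2\ge0$ and
integrate by parts. Since $G$ and $H^{-1}$ are bounded, this gives
\begin{equation}\label{cutoff}
\E[\eta^2\Theta]\le\E|G|^2+\frac{c'}r\,\E[\eta|T|],
\end{equation}
where $c'$ does not depend on $r$, and
\[
\Theta:=2\sum_{a,b}H^{ab}\tr(G\,\partial_aH\,\partial_bH)+\tr(G^2Q).
\]

We now bound $\Theta$ from below at a fixed point. Choose orthonormal
coordinates in which $H={\rm diag}(\lambda_1,\dots,\lambda_n)$ there. Let
$T_{jk}$ be the vector $(T_{ijk})_{i=1}^n$, and let
$h_{jk}:=\frac12(\lambda_j^{-1}+\lambda_k^{-1})$. Then
\[
\Theta=\sum_{j,k}\Big(2h_{jk}\langle T_{jk},GT_{jk}\rangle
+\frac{|GT_{jk}|^2}{\lambda_j\lambda_k}\Big).
\]
For $t:=1.3$, expanding a square gives
\[
\frac{|GT_{jk}|^2}{\lambda_j\lambda_k}\ge
2t\,h_{jk}\langle T_{jk},GT_{jk}\rangle-t^2h_{jk}^2\lambda_j\lambda_k|T_{jk}|^2 .
\]
Let $m:=\sum_{i,j,k}(\lambda_i/\lambda_j)T_{ijk}^2$. Because $T$ is symmetric in
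all three indices and $\lambda_i/\lambda_j+\lambda_j/\lambda_i\ge2$, we have
$m\ge|T|^2$. The same symmetry shows
\[
\sum_{j,k}h_{jk}\langle T_{jk},GT_{jk}\rangle=m+\epsilon J,\qquad
\sum_{j,k}h_{jk}^2\lambda_j\lambda_k|T_{jk}|^2=\frac{|T|^2+m}2 .
\]
Since $2(1+t)\ge t^2/2$, it follows that
\begin{align}
\Theta&\ge2(1+t)(m+\epsilon J)-\tfrac12t^2(|T|^2+m)\nonumber\\
&\ge(2+2t-t^2)|T|^2+2(1+t)\epsilon J\ =\ 2.91\,|T|^2+1.38\,J .\label{Theta}
\end{align}
In particular $\E[\eta|T|]\le\E[\eta^2\Theta]^{1/2}$. So \eqref{cutoff} shows
that $\E[\eta^2\Theta]$ stays bounded as $r\to\infty$, and Fatou's lemma yields
\[
\E\Theta\le\E|G|^2=\E|H|^2+(2\epsilon+\epsilon^2)|A|^2 .
\]
Together with \eqref{Theta}, this is \eqref{MAbound}. \QED

We now know that $T\in L^2(\gamma)$. Gaussian integration by parts therefore
allows us to define
\begin{equation}\label{BC}
\begin{aligned}
B_{ijk}&:=\E\,T_{ijk}=\E[x_kH_{ij}],\\
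C_{ijkl}&:=\E[x_lT_{ijk}]=\E[(x_kx_l-\delta_{kl})H_{ij}].
\end{aligned}
\end{equation}
Both tensors are symmetric in all their indices. Write $y_+:=\max\{y,0\}$.

\begin{lemma}[A matrix Cram\'er--Rao bound]\label{L:CR}
For regular $\mu$,
\[
\E J\ge|B|^2+\Big(\frac{|B|^2}{|A|}-|C|\Big)_+^2 .
\]
\end{lemma}

\noin{\bf Proof.} Choose orthonormal coordinates in which
$A={\rm diag}(\alpha_1,\dots,\alpha_n)$. Let $\cS$ be the Euclidean space of
symmetric $n\times n$ matrices. By contracting the last two indices, regard
$T(x)$ and $B$ as linear maps $\cS\to\R^n$, and $C$ as a self-adjoint map
$\cS\to\cS$. Their Hilbert--Schmidt norms agree with their norms as tensors.
Define three more self-adjoint operators on $\cS$ by
\[
wS:=\tfrac12(AS+SA),\qquad \Psi:=\E[T^*H^{-1}T],\qquad\Gamma:=B^*A^{-1}B .
\]
Then $w>0$, $\Gamma\ge0$, and
\begin{equation}\label{traces}
\tr(w\Psi)=\E J,\qquad
\tr(w\Gamma)=\sum_{i,j,k}\frac{\alpha_j}{\alpha_i}B_{ijk}^2\ge|B|^2 .
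\end{equation}

Consider the non-negative quadratic form
\[
(v,S,S')\longmapsto\E\big|H^{1/2}(v+Sx)+H^{-1/2}TS'\big|^2
\]
on $\R^n\times\cS\times\cS$. By \eqref{BC}, its block matrix is the first one
below. The second is the Schur complement of the block $A$, where
$R:=\Gamma-C$:
\[
\begin{pmatrix}A&B&B\\B^*&w+C&C\\B^*&C&\Psi\end{pmatrix}\ge0,
\qquad\text{hence}\qquad
\begin{pmatrix}w-R&-R\\-R&\Psi-\Gamma\end{pmatrix}\ge0 .
\]
Let $\cS_+$ be the span of the eigenvectors of $R$ with positive eigenvalues.
Let $\Pi:\cS\to\cS_+$ be the orthogonal projection, and set $R_+:=\Pi R\Pi^*$
and $\tilde w:=\Pi w\Pi^*$. Note $\Pi R=R_+\Pi$. Restrict the first variable of
the last matrix to $\cS_+$, and add $R_+\ge0$ to its upper left block. We get
\[
\begin{pmatrix}\tilde w&-R_+\Pi\\-\Pi^*R_+&\Psi-\Gamma\end{pmatrix}\ge0,
\qquad\text{hence}\qquad
\Psi-\Gamma\ge\Pi^*R_+\tilde w^{-1}R_+\Pi .
\]
(If $\cS_+=\{0\}$, this just says $\Psi\ge\Gamma$.) In an orthonormal
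eigenbasis of $\tilde w$, with eigenvalues $\tilde w_a>0$, we conclude
\begin{equation}\label{gain}
\tr\big(w(\Psi-\Gamma)\big)\ge\tr(\tilde wR_+\tilde w^{-1}R_+)
=\sum_{a,b}\frac{\tilde w_a}{\tilde w_b}(R_+)_{ab}^2\ge|R_+|^2 .
\end{equation}

It remains to estimate $|R_+|$. Since $\Gamma\ge0$ and $\Pi^*R_+\Pi\ge R$,
\[
|R_+|\,|\Gamma|\ge\tr(R\Gamma)\ge|\Gamma|^2-|C|\,|\Gamma| ,
\]
so $|R_+|\ge|\Gamma|-|C|$. Moreover $\Gamma$ has the same non-zero eigenvalues
as $\Gamma':=A^{-1/2}BB^*A^{-1/2}$, whence
$|B|^2=\tr(A\Gamma')\le|A|\,|\Gamma|$. Thus $|R_+|\ge|B|^2/|A|-|C|$, and the
lemma follows from \eqref{traces} and \eqref{gain}. \QED

\noin{\bf Proof of \eqref{upper2} and Theorem \ref{T:main}(b).} Suppose first
that $\mu$ is regular. Let $a_k$ be the squared $L^2(\gamma)$ norm of the
component of degree $k$ in the Hermite expansion of $\nabla\Phi$. The standard
identities for such expansions give
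\begin{gather*}
\E|H|^2=\sum_kka_k,\qquad\E|T|^2=\sum_kk(k-1)a_k,\\
|A|^2=a_1,\qquad|B|^2=2a_2,\qquad|C|^2=6a_3 .
\end{gather*}
Set $a_{\rm odd}:=a_1+a_3+\cdots$ and $a_{\rm even}:=a_2+a_4+\cdots$. Since
$\nabla\Phi(x)$ and $\nabla\Phi(-x)$ both have law $\mu$,
\[
\Var(\mu)=a_{\rm odd}+a_{\rm even},\qquad
d_2(\mu)^2\ge\E|\nabla\Phi(x)-\nabla\Phi(-x)|^2=4a_{\rm odd}.
\]
As $4\cdot0.307=1.228$, it suffices to prove
\begin{equation}\label{goal}
a_{\rm even}\le0.228\,a_{\rm odd}.
\end{equation}

After dilating $\mu$, we may assume $a_1=1$. Put $\kappa:=|C|$, so that
$a_{\rm odd}\ge1+\kappa^2/6$. Proposition \ref{P:MA} and Lemma \ref{L:CR} give
\[
\sum_{k\ge2}\big(2.91\,k(k-1)-k\big)a_k
+1.38\big(2a_2+(2a_2-\kappa)_+^2\big)\le1.69 .
\]
The coefficients in the sum equal $3.82$ for $k=2$ and $14.46$ for $k=3$, and
exceed $30$ for $k\ge4$. Therefore
\[
6.58\,a_2+2.41\,\kappa^2+30\sum_{k\ge4}a_k+1.38\,(2a_2-\kappa)_+^2\le1.69 .
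\]
Now use $y_+^2\ge0.6\,y-0.09$, which is valid for all real $y$. The coefficient
of $a_2$ becomes $6.58+1.656=8.236<30$, and we obtain
\[
8.236\,a_{\rm even}\le1.8142+0.828\,\kappa-2.41\,\kappa^2 .
\]
On the other hand,
$8.236\cdot0.228\,a_{\rm odd}\ge1.8778+0.31\,\kappa^2$. Subtracting,
\[
8.236\,(0.228\,a_{\rm odd}-a_{\rm even})\ge2.72\,\kappa^2-0.828\,\kappa+0.0636 .
\]
The right side is positive, because $0.828^2<0.69<4\cdot2.72\cdot0.0636$. This
proves \eqref{goal}.

Now let $\mu$ be any log-concave probability measure; it has finite moments of
all orders. Its convolution with the centered Gaussian of covariance
$\delta I$ has a smooth density $e^{-W_\delta}$. Here
$\nabla^2W_\delta\ge0$ by Pr\'ekopa's theorem, and
$\nabla^2W_\delta\le\delta^{-1}I$ by direct differentiation. So the probability
measure $\mu_\delta$ with density proportional to
$e^{-W_\delta(x)-\delta|x|^2}$ is regular. As $\delta\to0$, it converges to
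$\mu$ weakly and with second moments, hence in the quadratic Wasserstein
distance $\mathcal W_2$. Gluing couplings shows
\begin{equation}\label{continuity}
|d_2(\mu)-d_2(\nu)|\le2\,\mathcal W_2(\mu,\nu).
\end{equation}
Thus \eqref{upper2} passes to the limit. It implies \eqref{upper}, since
$d_2(\mu)\le d$. \QED

\noin{\bf Proof of Corollary \ref{C:moments}.} Jensen's inequality gives
$M(\mu)^2\le2\Var(\mu)$ and $\Var_p(\mu)\le\Var(\mu)^{p/2}$, so the upper bounds
follow from \eqref{upper}.

For the lower bounds, let $X,X'$ be independent and uniform on the simplex
$\Delta$ of Section \ref{S:body}. By \eqref{Ymoments}, $|X-\one|^2/N\to1$ in
probability. By symmetry, the covariance of $X$ is a multiple of the identity
on $\one^\perp$, so $\E\langle X-\one,X'-\one\rangle^2\le N^2/n$. Hence
$|X-X'|^2/N\to2$ in probability. Both limits persist after conditioning on the
event $X,X'\in K_n$, whose probability is at least $e^{-2}$. By convexity and
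permutation symmetry, $\one$ is an optimal center for the $p$-th moment of
$K_n$. The claims now follow from \eqref{diamK} and Fatou's lemma. \QED

\section{From antithetic couplings to convex bodies}\label{S:duality}

The construction of Section \ref{S:body} turned the exponential law into a
sequence of convex bodies. We now do the same for an arbitrary log-concave
measure, with linear programming duality supplying the analog of Lemma
\ref{L:dilog}.\medskip

\noin{\bf Proof of Theorem \ref{T:duality}.} We have $c_n\le c_*$ because $d_2$
is at most the diameter. Considering $K\times[0,\delta]$ as $\delta\to0$ shows
$c_n\le c_{n+1}$. It remains to prove $\sup_nc_n\ge\Var(\mu)/d_2(\mu)^2$ for
each log-concave $\mu$ on $\R^k$ other than a Dirac mass. By
\eqref{continuity}, we may approximate $\mu$ by a regular measure and then
condition it on a large closed ball $\Omega$. So assume $\mu$ has density
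$e^{-W}$ on $\Omega$, with $W$ convex and continuous.

Kantorovich duality \cite[Theorem 5.10]{Villani} provides continuous functions
$f_1,f_2$ on $\Omega$ with
\[
f_1(x)+f_2(y)\ge|x-y|^2\qquad\text{and}\qquad\int(f_1+f_2)\,d\mu=d_2(\mu)^2 .
\]
Replace $f_1(x)$ by $\max_{y\in\Omega}(|x-y|^2-f_2(y))$, and then treat $f_2$
likewise. This preserves both properties and makes the functions convex. Their
average $f$ is then convex and continuous, with $f(x)+f(y)\ge|x-y|^2$ and
$\bar f:=\int f\,d\mu=\frac12d_2(\mu)^2$.

Let $\bar W:=\int W\,d\mu$. For $\delta>0$ and $m\ge1$, define the compact
convex set
\[
K:=\Big\{x\in\Omega^m\ \Big|\ \frac1m\sum_{i=1}^mf(x_i)\le\bar f+\delta,\quad
\frac1m\sum_{i=1}^mW(x_i)\le\bar W+\delta\Big\}.
\]
As in \eqref{diamK}, we have $\diam(K)^2\le m(d_2(\mu)^2+2\delta)$. For large
$m$, the law of large numbers shows that $\mu^{\otimes m}$ gives mass at least
$1/2$ to the part of $K$ where $\frac1m\sum W(x_i)\ge\bar W-\delta$. The density
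of $\mu^{\otimes m}$ is at most $e^{-m(\bar W-\delta)}$ there, so
$\vol(K)\ge\frac12e^{m(\bar W-\delta)}$.

The uniform measure on $K$ has the same marginal $\nu$ on each factor $\Omega$.
Thus $\Var(K)=m\Var(\nu)$ and $\int W\,d\nu\le\bar W+\delta$. By subadditivity,
the differential entropy of $\nu$ satisfies $h(\nu)\ge\frac1m\log\vol(K)$. The
relative entropy of $\nu$ with respect to $\mu$ is therefore
\[
\int W\,d\nu-h(\nu)\le2\delta+\frac{\log2}m .
\]
Let $\delta\to0$, with $m\to\infty$ sufficiently fast. Pinsker's inequality
shows $\nu\to\mu$ in total variation. As $\Omega$ is bounded,
$\Var(\nu)\to\Var(\mu)$, and so
\[
c_{km}\ge\frac{\Var(\nu)}{d_2(\mu)^2+2\delta}\longrightarrow
\frac{\Var(\mu)}{d_2(\mu)^2}.
\]
This completes the proof. \QED

\subsection{The exponential law is extremal on the line}\ \\

We finish by showing that no product measure is a better starting point for
this construction than the exponential law.\medskip

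\noin{\bf Proof of Theorem \ref{T:product}.} Suppose $X=b+\sum\xi_iv_i$, where
$b,v_i\in\R^n$ and the $\xi_i$ are independent. Couple each $\xi_i$ with a copy
$\xi_i'$, independently for different $i$, and define $X'$ accordingly. Then
\[
\Var X=\sum|v_i|^2\Var\xi_i,\qquad\E|X-X'|^2=\sum|v_i|^2\,\E(\xi_i-\xi_i')^2 .
\]
So it suffices to treat a measure $\mu$ on $\R$ with log-concave density
$\rho$.

Let $Q$ be its quantile function and $I:=\rho\circ Q$, so that $Q'=1/I$. The
function $I$ is positive and concave on $(0,1)$, because
$I'=(\log\rho)'\circ Q$ is non-increasing. Hence
\begin{equation}\label{concave}
I(u)/u\quad\text{and}\quad I(1-u)/u\quad\text{are non-increasing on }(0,1).
\end{equation}
For $s\ge0$, put $u:=1/(1+e^s)\le1/2$ and $\theta(s):=1-2u$, and define
\[
Z(s):=Q(1-u)-Q(u),\qquad Y(s):=Q(1-u)+Q(u).
\]
Let $U$ be uniform on $(0,1)$, and let $S:=|\log((1-U)/U)|$, which has
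distribution function $\theta$. The pair $X=Q(U)$, $X'=Q(1-U)$ satisfies
$|X-X'|=Z(S)$ and $X+X'=Y(S)$. Therefore
\begin{equation}\label{split}
d_2(\mu)^2\ge\E Z(S)^2,\qquad4\Var(\mu)=\E Z(S)^2+\Var Y(S).
\end{equation}

With $p:=u/I(1-u)$ and $q:=u/I(u)$, we have $Z'=(1-u)(p+q)$ and
$Y'=(1-u)(p-q)$. By \eqref{concave}, $m:=\max\{p,q\}$ is a bounded
non-increasing function of $s$. Comparing the values in \eqref{concave} at $u$
and $1-u$ also gives $\min\{p,q\}\ge mu/(1-u)$. Thus
\begin{equation}\label{slopes}
Z'\ge m\qquad\text{and}\qquad|Y'|\le m\theta .
\end{equation}
On $(0,\infty)^2$, define
\[
d\omega:=\big(1-\theta(\max\{s,t\})\big)\,ds\,dt,\qquad
\psi(s,t):=\theta(s)\theta(t)\theta(\min\{s,t\}).
\]
Write $Z(S)=\int_0^\infty Z'(s)1_{\{S>s\}}\,ds$, and similarly for
$Y(S)-Y(0)$. The indicators of $\{S>s\}$ and $\{S>t\}$ have covariance
$\theta(\min\{s,t\})(1-\theta(\max\{s,t\}))$, so \eqref{slopes} implies
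\begin{equation}\label{omega}
\E Z(S)^2\ge\int m(s)m(t)\,d\omega,\qquad
\Var Y(S)\le\int m(s)m(t)\,\psi\,d\omega .
\end{equation}

For the standard exponential law, $I(u)=1-u$ and $m\equiv1$. In this case
$Z'=1$ and $Y'=\theta$, so both inequalities in \eqref{omega} are equalities.
Using \eqref{split}, we deduce
\[
\int d\omega=\E S^2=\int_0^\infty\frac{4s\,ds}{1+e^s}=\frac{\pi^2}3,\qquad
\int\psi\,d\omega=4-\frac{\pi^2}3 .
\]

Returning to general $\mu$, observe that $\omega$ is the mixture of the
Lebesgue measures on the squares $[0,r]^2$ with weights $d\theta(r)$. After
normalization, it is therefore the law of $(RU_1,RU_2)$, where $R\ge0$, $U_1$
and $U_2$ are independent and the last two are uniform on $(0,1)$. In each of
these three variables, $m(s)m(t)$ is non-increasing and $\psi$ is
non-decreasing. Harris's inequality \cite{Harris} states that two bounded
functions of independent real variables with such opposite monotonicity have
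non-positive covariance. So \eqref{omega} yields
\[
\Var Y(S)\le\frac{\int\psi\,d\omega}{\int d\omega}\int m(s)m(t)\,d\omega
\le\Big(\frac{12}{\pi^2}-1\Big)\E Z(S)^2 .
\]
By \eqref{split}, this gives $\Var(\mu)\le\frac3{\pi^2}d_2(\mu)^2$. For the
standard exponential law, $\Var(\mu)=1$ while Lemma \ref{L:dilog} shows
$d_2(\mu)^2\le\pi^2/3$, so equality holds. \QED

\end{document}
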